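\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\betav}{\boldsymbol{\beta}}
\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\Phiv}{\boldsymbol{\Phi}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

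\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Validity of the Self-convolved Bootstrap for M-regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper revisits the self-convolved bootstrap of Liu and Zhou for M-regression with time-varying coefficients and piecewise locally stationary covariates and errors. We give a short proof of their two main results, the $\sqrt n$ Gaussian limit of the estimated cumulative regression function and the consistency of the bootstrap. Convexity reduces the problem to evaluating the score on a finite lattice, where one martingale inequality suffices. No chaining, preliminary consistency argument or strong Gaussian approximation is involved, and only part of the original assumptions is used. The bootstrap theorem is obtained in full, with a smaller error bound that holds at all thresholds. The Gaussian limit is obtained for bandwidths with $nb_n^6\to0$. This condition is absent from the original statement, and we show that it cannot be omitted.
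\end{abstract}

\noindent{\it Keywords:} Bahadur representation, convexity, cumulative regression function, M-estimator, multiplier bootstrap, non-stationary time series.

\section{Introduction}\label{sec:intro}
Over a long observation period, both a regression relationship and the noise around it are liable to change. A flexible description of such data is the time-varying M-regression model
\begin{equation}\label{eq:model}
y_i=\x_i^\top\betav(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,
\end{equation}
where the $p$-dimensional covariates $\x_i$ and the errors $e_i$ are time series whose dynamics may drift and jump. The coefficient is identified by requiring $\psi(e_i)$ to have conditional mean zero, where $\psi$ is the left derivative of a convex loss $\rho$. Least squares, quantile, expectile and Huber regression all take this form.

\citet{LZ} base inference in \eqref{eq:model} on the cumulative regression function (CRF) $\Lambda(t)=\int_0^t\betav(u)\,du$. Their Theorem 1 states that aggregated local M-estimators of $\Lambda$ have a Gaussian limit at rate $\sqrt n$. Their Theorem 2 states that this limit is reproduced by the self-convolved bootstrap, which multiplies second differences of the local estimators by independent normal variables. The procedure builds on the multiplier bootstrap of \citet{Zhou13}; see also \citet{Mies} for integrated parameters of non-stationary time series.

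The purpose of this article is to prove these two theorems by simpler means. The original argument, which is the only one we know, runs through eleven lemmas. Its core is a uniform Bahadur representation in the tradition of \citet{Wu07} and \citet{WZ18}. The score is split into a martingale and a compensator. The martingale is treated by chaining, separately for each sign pattern of the covariates, and the compensator by an expansion involving derivatives of order up to $2p+1$. A consistency lemma and a bound on the score at the estimator complete the representation. The Gaussian limit is then drawn from the strong approximation of \citet{WZ11}.

Our proof rests on two observations. Firstly, a convex function can be minimized to accuracy $\varepsilon$ by inspecting its subgradients on a lattice of mesh $\varepsilon$. The score therefore has to be controlled only at polynomially many deterministic points, and never between them or at the estimator. Secondly, an increment of $\psi$ is bounded and has a known sign, so its second moment is controlled by its mean. If we condition on the errors' past at lag $\log^2n$ instead of lag one, that mean is already almost linear, and no compensator remains to be analyzed. It follows that the local M-estimator agrees with a weighted least squares smoother up to $o_\p(n^{-1/2})$, even at the boundary and across breakpoints. Both theorems then reduce to moment calculations for this smoother.

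The ingredients have a long history. \citet{Niemiro} obtained Bahadur representations for i.i.d.\ data by controlling subgradients on a finite net, and \citet{HP} emphasized that convexity gives consistency and linearization at once. Our Lemma \ref{lem:lattice} is a variant of their arguments, in which a monotone map is tested at a neighboring point as in \citet{Minty}. Bounding the variance of an increment by its mean goes back to \citet{Bahadur}, splitting a dependent sum into residue classes to \citet{Hoeffding}, and the moment bounds of Lemma \ref{lem:moment} to \citet{Wu05}. For stationary data, \citet{KLX} give a uniform Bahadur representation for local M-estimators under mixing. More recently, \citet{LuoZhou} avoid the expansion of \citet{Wu07} in stationary sieve regression by combining a blocking decomposition with empirical process theory. Besides textbook probability, we quote only the martingale inequality of \citet{Freedman} and an elementary Gaussian interpolation bound from \citet{CCK}.

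The paper proceeds as follows. Section \ref{sec:pre} sets up the estimator and states its limit in Theorem \ref{thm:clt}. Section \ref{sec:boot} states the bootstrap result. Section \ref{sec:aux} lists the assumptions and the linear representation. Section \ref{sec:outline} outlines the proofs, and Section \ref{sec:proof} gives them in full.

\section{Preliminary}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $|\cdot|_\infty$ for its largest absolute entry, $\|\cdot\|_q$ for the $\mathcal L^q$ norm and $\Rightarrow$ for weak convergence. The symbols $C<\infty$ and $\chi\in(0,1)$ denote nonrandom constants that do not depend on $n$ and may change between occurrences. Throughout, $n$ is sufficiently large.

\subsection{Non-stationary time series models}
Let $\{\eta_i\}_{i\in\Z}$ and $\{\tau_i\}_{i\in\Z}$ be independent i.i.d.\ sequences. Put $\zeta_i=(\eta_i,\tau_i)$, $\FF_i=(\dots,\eta_{i-1},\eta_i)$ and $\GG_i=(\dots,\tau_{i-1},\tau_i)$. Fixed points $0=w_0<\dots<w_{r+1}=1$ divide $(0,1]$ into \emph{pieces} $(w_j,w_{j+1}]$. For $t$ in the $j$th piece, let
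\[
\x_i(t)=\mathbf H_j(t,\GG_i),\qquad e_i(t)=G_j(t,\FF_i,\GG_i),
\]
with measurable filters $\mathbf H_j$ and $G_j$. For any family $X_i(t)$ of this kind we abbreviate $X_i=X_i(t_i)$; this defines $\x_i$ and $e_i$ in \eqref{eq:model}. Dependence is measured by
\[
\delta_X(k,q)=\sup_t\|X_k(t)-X_k^*(t)\|_q,\qquad k\ge0,
\]
where $X_k^*(t)$ is obtained by \emph{resampling} $\zeta_0$, that is, replacing it with an independent copy.

\subsection{Aggregated local estimation of the CRF}
As in \citet{LZ}, we assume that $\betav\in\mathcal C^2[0,1]$, that
\begin{equation}\label{eq:psi}
|\psi(x)-\psi(y)|\le M_1+M_2|x-y|,\qquad x,y\in\R,
\end{equation}
and that the kernel $K$ is a symmetric density with support $[-1,1]$, on which it is $\mathcal C^1$. For a bandwidth $b$ and $t\in[0,1]$, let $(\hat\betav_b(t),\hat\betav_b'(t))$ be any measurable minimizer of
\[
\sum_{i=1}^n\rho\big(y_i-\x_i^\top\mathbf b_0-\x_i^\top\mathbf b_1(t_i-t)\big)K\big((t_i-t)/b\big)
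\]
over $\mathbf b_0,\mathbf b_1\in\R^p$. The jackknife estimator and its equivalent kernel are
\[
\check\betav_b(t)=2\hat\betav_{b/\sqrt2}(t)-\hat\betav_b(t),\qquad K^*(u)=2\sqrt2K(\sqrt2u)-K(u).
\]
Note that $\int K^*=1$ and $\int uK^*=\int u^2K^*=0$. The estimator $\check\Lambda$ linearly interpolates the values $\check\Lambda(t_j)=n^{-1}\sum_{i=1}^j\check\betav_{b_n}(t_i)$, $0\le j\le n$.

Fix an $s\times p$ matrix $\bC$ of rank $s$. With $\Sigma$ and $\Psi$ as in Section \ref{sec:aux}, put
\[
\Gamma(t)=\Sigma^{-1}(t)\Psi(t)\Sigma^{-1}(t),\qquad V(t)=\int_0^t\Gamma(u)\,du .
\]
Let $\bU$ be the continuous centered Gaussian process with $\Cov(\bU(t),\bU(t'))=\bC V(t\wedge t')\bC^\top$.

\begin{theorem}\label{thm:clt}
Suppose (B1)--(B4) in Section \ref{sec:aux} hold, $\liminf nb_n^4>0$ and $nb_n^6\to0$. Then $\sqrt n\,\bC(\check\Lambda-\Lambda)\Rightarrow\bU$ in $\mathcal C([0,1],\R^s)$.
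\end{theorem}

Theorem 1 of \citet{LZ} asserts this limit whenever $nb_n^4/\log^8n\to\infty$ and $n^cb_n\to0$ for some $c>0$. Their proof needs $nb_n^6\log^6n\to0$ as well, since the remainder in their Corollary 1 contains $\sqrt nb_n^3\log^3n$. The next result shows that Theorem \ref{thm:clt} covers every bandwidth sequence for which the printed assertion is true. It is false, for example, for $b_n=n^{-1/7}$.

\begin{proposition}\label{prop:sharp}
Let $p=1$, $\bC=1$, $\x_i=1$, $\rho(x)=x^2/2$ and $\betav(t)=t^2$, and let $e_i=\eta_i$ be standard normal. Suppose $b_n\to0$ and $nb_n\to\infty$. For every kernel $K$ as above, the conclusion of Theorem \ref{thm:clt} implies $nb_n^6\to0$.
\end{proposition}

\section{The Self-convolved Bootstrap}\label{sec:boot}
Let $\tilde K(u)=K^*(u-1)+K^*(u+1)-2K^*(u)$ and $\mu=\int\tilde K^2>0$. For a bandwidth $c_n$, put $i_0=\lceil2nc_n\rceil$ and $\II_n=\{i_0,\dots,n-i_0\}$. Given i.i.d.\ standard normal variables $R_i$, independent of the data $\mathcal D_n=\{(\x_i,y_i)\}_{i\le n}$, the bootstrap process is
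\[
\Phiv_j=\bC\sum_{i=i_0}^j\sqrt{\frac{c_n}{\mu}}\,\big\{\check\betav_{c_n}(t_i+c_n)+\check\betav_{c_n}(t_i-c_n)-2\check\betav_{c_n}(t_i)\big\}R_i,\qquad j\in\II_n .
\]
Its covariance error is
\[
\Delta=\max_{i,j\in\II_n}\big|\Cov(\Phiv_i,\Phiv_j\mid\mathcal D_n)-\Cov(\bU(t_i),\bU(t_j))\big|_\infty .
\]

\begin{theorem}\label{thm:boot}
Suppose (B1)--(B5) in Section \ref{sec:aux} hold, $\liminf nc_n^4>0$ and $nc_n^5\to0$. Then $\Delta=O_\p(\sqrt{c_n}+nc_n^5)$. Moreover, with $d_n=\Delta+c_n$,
\begin{equation}\label{eq:kolm}
\sup_{x\in\R}\Big|\p\Big(\max_{i\in\II_n}|\bU(t_i)|_\infty\le x\Big)-\p\Big(\max_{i\in\II_n}|\Phiv_i|_\infty\le x\Bigm|\mathcal D_n\Big)\Big|\le C\{d_n\log(2+1/d_n)\}^{1/3}.
\end{equation}
The same bound holds with $\sup_{0\le t\le1}|\bU(t)|_\infty$ in place of the first maximum.
\end{theorem}

\begin{remark}
This contains Theorem 2 of \citet{LZ}. Indeed, let $h_n\to\infty$ and $r_n=(\sqrt{c_n}+nc_n^5)h_n$. The event $A_n=\{\Delta\le r_n\}$ has probability tending to one, and on it the right side of \eqref{eq:kolm} is at most $C(r_n\log n)^{1/3}$. The original bound is $C\{r_n^{1/3}(\log n)^{1+4\delta/3}+n^{-1}(\log n)^{-1/2}\}$ for $\delta\in(0,1)$, and it excludes thresholds $x$ near zero. The bound \eqref{eq:kolm} also tends to zero in probability however slowly $nc_n^5$ does.
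\end{remark}

\section{Assumptions and Auxiliary Theoretical Results}\label{sec:aux}
Conditional expectations are always taken to be integrals over the remaining innovations. In particular, those of $\psi(e_i+z)$ are nondecreasing in $z$. Define
\begin{gather*}
\kappa_i(t)=\frac{\partial}{\partial z}\E\{\psi(e_i(t)+z)\mid\GG_i\}\Big|_{z=0},\qquad \bW_i(t)=\x_i(t)\psi(e_i(t)),\\
\Sigma(t)=\E\{\kappa_0(t)\x_0(t)\x_0(t)^\top\},\qquad \Psi(t)=\sum_{k\in\Z}\Cov(\bW_0(t),\bW_k(t)).
\end{gather*}

\subsection{Model Assumptions}
In the following, $t$ and $t'$ range over points of a common piece.
\begin{itemize}
\item[(B1)] For some $t_x>0$, $\max_{i\le n}\E\exp(t_x|\x_i|)\le C$. Also $\delta_\x(k,1)\le C\chi^k$ and $\|\x_0(t)-\x_0(t')\|_2\le C|t-t'|$.

\item[(B2)] There is $z_0>0$ such that, for $|z|\le z_0$ and $k\ge1$, resampling $\eta_0$ changes $\E\{\psi(e_k(t)+z)\mid\FF_{k-1},\GG_k\}$ by at most $C\chi^k$ in $\mathcal L^1$.

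\item[(B3)] $\E\{\psi(e_i)\mid\GG_i\}=0$, and there is $L_n=O_\p(1)$ such that
\[
\big|\E\{\psi(e_i+\x_i^\top\h)\mid\GG_i\}-\kappa_i\x_i^\top\h\big|\le L_n|\x_i|^2|\h|^2,\qquad i\le n,\ \h\in\R^p .
\]
Almost surely $|\kappa_0(t)|\le C$ and $|\kappa_0(t)-\kappa_0(t')|\le C|t-t'|$. Also $\delta_\kappa(k,2)\le C\chi^k$, and the eigenvalues of $\Sigma(t)$ are at least $1/C$.

\item[(B4)] $\delta_\bW(k,4)\le C\chi^k$, $\|\psi(e_0(t))\|_2<\infty$, and $\|\psi(e_0(t))-\psi(e_0(t'))\|_2\le C|t-t'|^{1/2}$.

\item[(B5)] The eigenvalues of $\Psi(t)$ are at least $1/C$.
\end{itemize}

Conditions (B1)--(B5) are contained in (A2)--(A6) of \citet{LZ}, respectively. We read the bounds in their (A2) as finite and uniform, and the $O_\p$ term in their (A4) as uniform in $i$ and $\h$, which is how their proofs use them. Condition (B2) is the case $q=0$ of their (A3), which covers derivatives of all orders $q\le2p+1$. In (B4) they require exponent $1$ rather than $1/2$. The weaker version suits the quantile loss, for which the squared norm is the probability of a change of sign. We do not use their (A1) or (A7), their assumption on the score at the estimator, or the condition on $\tau_n(\delta)$ in their supplement.

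By (B1), (B3) and the Cauchy--Schwarz inequality, $\Sigma$ and $\Sigma^{-1}$ are bounded and are Lipschitz on each piece. We set $\bZ_i(t)=\Sigma^{-1}(t)\bW_i(t)$, whose long-run covariance is $\Gamma(t)$. By convention, $\bZ_i=0$ for $i\notin\{1,\dots,n\}$.

\subsection{Linear Representation}
Let the bandwidth $b$ satisfy
\begin{equation}\label{eq:b}
n^{-1/4}/C\le b\le Cn^{-1/6},\qquad\text{and put } m=nb .
\end{equation}
This covers $b_n$, $c_n$ and their quotients by $\sqrt2$. For $t\in[0,1]$, let $u_i=(t_i-t)/b$ and let $P_i$ be the $p\times2p$ matrix $(I_p,\,u_iI_p)$. Define
\[
\bA(t)=\frac1m\sum_{i=1}^nK(u_i)P_i^\top\Sigma(t_i)P_i,\qquad
\bar\thetav(t)=\bA(t)^{-1}\frac1m\sum_{i=1}^nK(u_i)P_i^\top\Sigma(t_i)\{\betav(t_i)+\bZ_i\}.
\]
Thus $\bar\thetav(t)$ is a local linear weighted least squares fit to the variables $\betav(t_i)+\bZ_i$. The points $u_i$ have spacing $1/m$ and fill at least one half of $[-1,1]$, and the matrices $\int_0^1K(u)(1,\pm u)^\top(1,\pm u)\,du$ are positive definite. Hence the eigenvalues of $\bA(t)$ lie in $[1/C,C]$ for all $t\in[0,1]$.

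\begin{theorem}\label{thm:lin}
Suppose (B1)--(B4) and \eqref{eq:b} hold, and let $\TT_n\subset[0,1]$ be a deterministic set of at most $3n$ points. Stack $\hat\betav_b(t)$ and $b\hat\betav_b'(t)$ into a vector $\hat\thetav(t)$. Then
\[
\max_{t\in\TT_n}|\hat\thetav(t)-\bar\thetav(t)|=O_\p(n^{-0.51}).
\]
\end{theorem}

The exponent has not been optimized, since any remainder $o_\p(n^{-1/2})$ is enough. Call $t$ \emph{regular} if $|t-w_j|>b$ for $j=0,\dots,r+1$. All but $O(m)$ of the points $t_i$ are regular.

\begin{corol}\label{cor:lin}
Under the conditions of Theorem \ref{thm:lin}, uniformly over $t\in\TT_n$,
\[
\check\betav_b(t)=\betav(t)+\bB(t)+\frac1m\sum_{k:\,|u_k|\le1}\Pi_k(t)\bZ_k+o_\p(n^{-1/2}),
\]
where $\bB(t)=O(b^2)$ and $\Pi_k(t)=O(1)$ are deterministic. Uniformly over regular $t$,
\[
\Pi_k(t)=K^*(u_k)I_p+O(b),\qquad \bB(t)=\int K^*(u)\{\betav(t+bu)-\betav(t)\}\,du+O(b^3).
\]
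\end{corol}

\section{Outline of Proofs}\label{sec:outline}
Lemma \ref{lem:moment} collects standard moment bounds. Lemmas \ref{lem:lattice} and \ref{lem:score} are the two observations of the introduction, and together they give Theorem \ref{thm:lin}. The loss function plays no further role. Lemma \ref{lem:cov} computes the covariance of a weighted sum of the $\bZ_k$. Summing the representation in Corollary \ref{cor:lin} yields Theorem \ref{thm:clt}, and summing the squares of its second differences yields the bound on $\Delta$. Finally, \eqref{eq:kolm} uses the fact that both processes have independent Gaussian increments.

\section{Proofs}\label{sec:proof}
Conditions (B1)--(B4) and \eqref{eq:b} are in force, except in the proof of Proposition \ref{prop:sharp}. Put $\ell=\lceil\log^2n\rceil$. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$; an example is $\chi^\ell$. We often use the fact that a Riemann sum of mesh $1/m$, for a function whose supremum and total variation are at most $v$, has error $O(v/m)$.

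\begin{lemma}\label{lem:moment}
Let $X_i$ be $\bW_i$, $\bZ_i$, or an entry of $\bQ_i=\kappa_i\x_i\x_i^\top-\Sigma(t_i)$.
\begin{itemize}
\item[(i)] For deterministic matrices $a_i$, $\big\|\max_{j\le n}|\sum_{i=1}^ja_iX_i|\big\|_4\le C(\sum_i|a_i|^2)^{1/2}$.
\item[(ii)] Let $\omega_X$ be the maximum of $|\sum_{i\in I}X_i|$ over intervals $I\subset\{1,\dots,n\}$ of at most $3m$ indices. Then $\omega_X=O_\p((nm)^{1/4})$. In particular, $\omega_X/m=O_\p(n^{-5/16})$ and $\omega_X=o_\p(\sqrt n)$.
\item[(iii)] $|\Cov(\bZ_i(t),\bZ_j(t'))|\le C\chi^{|i-j|}$ for all $t,t'$. Moreover, $\max_i\|\bZ_i-\tilde\bZ_i\|_4$ is negligible, where $\tilde\bZ_i=\E(\bZ_i\mid\zeta_{i-\ell+1},\dots,\zeta_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $X_i$ is centered, and resampling $\zeta_{i-k}$ changes it by at most $C\chi^k$ in $\mathcal L^4$. For $\bW_i$ and $\bZ_i$ this is (B4). The factors $\x_i$ and $\kappa_i$ have bounded moments of every order, so by interpolation their changes decay geometrically in $\mathcal L^{12}$. H\"older's inequality then gives the claim for $\bQ_i$.

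Write $X_i=\sum_{k\ge0}X_{i,k}$ with $X_{i,k}=\E(X_i\mid\zeta_j,\,j\le i-k)-\E(X_i\mid\zeta_j,\,j<i-k)$. This is a conditional expectation of the change just described, so $\|X_{i,k}\|_4\le C\chi^k$. For fixed $k$, the $X_{i,k}$ are martingale differences in $i$. The inequalities of Burkholder and Minkowski bound their contribution to (i) by $C\chi^k(\sum_i|a_i|^2)^{1/2}$. Summing over $k$ proves (i).

For (ii), cut $\{1,\dots,n\}$ into $O(n/m)$ blocks of length $\lceil 3m\rceil$, the last possibly shorter. Each $I$ meets at most two blocks. Applying (i) to every block gives $\E\omega_X^4\le C(n/m)m^2$.

For (iii), reveal $\zeta_i,\zeta_{i-1},\dots$ one at a time. The same coupling bound gives
\[
\|\bZ_i(t)-\E(\bZ_i(t)\mid\zeta_{i-k+1},\dots,\zeta_i)\|_4\le\sum_{j\ge k}\delta_\bZ(j,4)\le C\chi^k,\qquad k\ge0 .
\]
The conditional expectation is independent of $\bZ_{i-k}(t')$, and the case $k=0$ bounds the centered fourth moments. Both assertions follow.
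\end{proof}

\begin{lemma}\label{lem:lattice}
For every $\lambda\ge1$ there is $L=L(p,\lambda)$ with the following property. Let $f:\R^{2p}\to\R$ be convex, with a subgradient $g(\thetav)$ at each $\thetav$. Let $\bA$ be symmetric with eigenvalues in $[1/\lambda,\lambda]$. Suppose that, for some $\bar\thetav$ and $\varepsilon>0$,
\[
|g(\thetav)-\bA(\thetav-\bar\thetav)|\le\varepsilon\qquad\text{for all }\thetav\in\varepsilon\Z^{2p}\text{ with }|\thetav-\bar\thetav|<2L\varepsilon .
\]
Then $f$ attains its minimum, and every minimizer is within $2L\varepsilon$ of $\bar\thetav$.
\end{lemma}

\begin{proof}
By rescaling, assume $\varepsilon=1$, and take $L>\sqrt{2p}$. Consider any $\mathbf z=\bar\thetav+R\mathbf v$ with $|\mathbf v|=1$ and $R\ge2L$. Choose a lattice point $\thetav$ within $\sqrt{2p}$ of $\bar\thetav+L\mathbf v$. Then $|\thetav-\bar\thetav|<2L$, and
\[
\Big|\frac{g(\thetav)}L-\bA\mathbf v\Big|\le\frac{1+\lambda\sqrt{2p}}L,\qquad
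\Big|\frac{\mathbf z-\thetav}{R-L}-\mathbf v\Big|\le\frac{\sqrt{2p}}L .
\]
Since $\mathbf v^\top\bA\mathbf v\ge1/\lambda$, a sufficiently large $L=L(p,\lambda)$ gives
$f(\mathbf z)-f(\thetav)\ge g(\thetav)^\top(\mathbf z-\thetav)>0$.
Thus every point outside the open ball of radius $2L$ about $\bar\thetav$ has a larger value than some point inside. As $f$ is continuous, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:score}
Consider a deterministic family of at most $n^C$ arrays $(a_i,\h_i)_{i\le n}$, where $a_i\in\R$, $|a_i|\le C$, $|\h_i|\le Cn^{-0.31}$, and at most $3m$ of the $a_i$ are nonzero. Uniformly over the family,
\begin{equation}\label{eq:score}
\frac1m\sum_{i=1}^na_i\x_i\big\{\psi(e_i+\x_i^\top\h_i)-\psi(e_i)-\kappa_i\x_i^\top\h_i\big\}=o_\p(n^{-0.51}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=n^{-0.3}$, $\HH_k=\sigma(\FF_k,\GG_n)$ and $\phi_i(z)=\E\{\psi(e_i+z)\mid\HH_{i-\ell}\}$.

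\emph{Step 1: $\phi_i$ is almost linear.} Fix $|z|\le\gamma$ and $k\ge1$. The difference
\[
\E\{\psi(e_i+z)\mid\HH_{i-k}\}-\E\{\psi(e_i+z)\mid\HH_{i-k-1}\}
\]
is the conditional expectation, given $\HH_{i-k}$, of the change in $\E\{\psi(e_i+z)\mid\FF_{i-1},\GG_i\}$ caused by resampling $\eta_{i-k}$. By (B2), its $\mathcal L^1$ norm is at most $C\chi^k$. As $k\to\infty$, the first term tends to $\E\{\psi(e_i+z)\mid\GG_i\}$, by backward martingale convergence and the zero--one law applied with $\GG_n$ fixed. Summing over $k\ge\ell$ shows that
\[
\big\|\phi_i(z)-\E\{\psi(e_i+z)\mid\GG_i\}\big\|_1\le C\chi^\ell .
\]
This remains negligible after summing over $i\le n$ and the points $z=\gamma j/n$, $|j|\le n$. When $\x_i\ne0$, condition (B3) with $\h=z\x_i/|\x_i|^2$ shows that $\E\{\psi(e_i+z)\mid\GG_i\}$ is within $L_n\gamma^2$ of $\kappa_iz$. Since $\phi_i$ is monotone and $|\kappa_i|\le C$, passing from these points to all $|z|\le\gamma$ costs at most $C\gamma/n$. Hence
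\[
\max_{i:\,\x_i\ne0}\ \sup_{|z|\le\gamma}|\phi_i(z)-\kappa_iz|=O_\p(n^{-0.6}).
\]
Let $\iota_i$ be the indicator of the $\HH_{i-\ell}$-measurable event
\[
\Big\{0<|\x_i|\le\ell,\quad\sup_{|z|\le\gamma}|\phi_i(z)-\kappa_iz|\le n^{-0.55}\Big\}.
\]
By (B1) and the preceding bound, with probability tending to one we have $\iota_i\x_i=\x_i$ for all $i\le n$. This event does not depend on the array.

\emph{Step 2: concentration.} Put $D_i=\iota_i\{\psi(e_i+\x_i^\top\h_i)-\psi(e_i)\}$. When $\iota_i=1$ we have $|\x_i^\top\h_i|\le\gamma$. Therefore $|D_i|\le C$ by \eqref{eq:psi}, and
\[
|\E(D_i\mid\HH_{i-\ell})-\iota_i\kappa_i\x_i^\top\h_i|\le2n^{-0.55}.
\]
Because $\psi$ is monotone, $D_i$ is zero or has the sign of $\x_i^\top\h_i$, which is $\HH_{i-\ell}$-measurable. Consequently
\[
\E(D_i^2\mid\HH_{i-\ell})\le C\,\E(|D_i|\mid\HH_{i-\ell})=C\,|\E(D_i\mid\HH_{i-\ell})|\le C\gamma .
\]
On the event of Step 1, the left side of \eqref{eq:score} equals
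\[
\frac1m\sum_{i=1}^n\xi_i+O(\ell n^{-0.55}),\qquad \xi_i=a_i\x_i\{D_i-\E(D_i\mid\HH_{i-\ell})\}.
\]
Along each residue class modulo $\ell$, each coordinate of $\xi_i$ is a martingale difference sequence for $\{\HH_i\}$. Its terms are bounded by $H=C\ell$, and its conditional variances sum to at most $v=Cm\gamma\ell^2$. By the inequality of \citet{Freedman}, the sum of such a sequence exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2Hy)\}$. Take $y=mn^{-0.51}/\ell^2$. Then $Hy\le v$, and
\[
\frac{y^2}{v}=\frac{m\,n^{-1.02}}{C\gamma\ell^6}\ge\frac{n^{0.03}}{C\ell^6},
\]
since $m\ge n^{0.75}/C$. The probability is thus negligible. A union bound over the arrays, coordinates and $\ell$ classes gives $|m^{-1}\sum_i\xi_i|\le Cn^{-0.51}/\ell$ for the whole family, with probability tending to one.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lin}}
\begin{proof}
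Fix $t\in\TT_n$ and put $\h_i(\thetav)=\betav(t_i)-P_i\thetav$. The vector $\hat\thetav(t)$ minimizes the convex function $f(\thetav)=m^{-1}\sum_iK(u_i)\rho(e_i+\x_i^\top\h_i(\thetav))$. We compare its subgradient $g$ with the affine map $\bar g$:
\begin{align*}
g(\thetav)&=-\frac1m\sum_iK(u_i)P_i^\top\x_i\psi(e_i+\x_i^\top\h_i(\thetav)),\\
\bar g(\thetav)&=-\frac1m\sum_iK(u_i)P_i^\top\{\bW_i+\Sigma(t_i)\h_i(\thetav)\}=\bA(t)\{\thetav-\bar\thetav(t)\}.
\end{align*}
Stack $\betav(t)$ and $b\betav'(t)$ into $\thetav^\circ(t)$. Then $\h_i(\thetav^\circ(t))=\bq_t(u_i)$, where
\[
\bq_t(u)=\betav(t+bu)-\betav(t)-bu\betav'(t).
\]
Both $\bq_t$ and its derivative are $O(b^2)=O(n^{-1/3})$ for $|u|\le1$. Summation by parts gives $|\bar g(\thetav^\circ(t))|\le C(\omega_\bW/m+b^2)$. Since $5/16>0.31$, Lemma \ref{lem:moment}(ii) yields
\begin{equation}\label{eq:loc}
\max_{t\in\TT_n}|\bar\thetav(t)-\thetav^\circ(t)|=o_\p(n^{-0.31}).
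\end{equation}

Let $\varepsilon=n^{-0.51}$. Consider all pairs $(t,\thetav)\in\TT_n\times\varepsilon\Z^{2p}$ with $|\thetav-\thetav^\circ(t)|\le n^{-0.31}$. They form a deterministic family of polynomial size. For each pair, the sequence $\h_i=\h_i(\thetav)$ has maximum and total variation $O(n^{-0.31})$ on the window $|u_i|\le1$. We have
\begin{align*}
\bar g(\thetav)-g(\thetav)={}&\frac1m\sum_iK(u_i)P_i^\top\x_i\big\{\psi(e_i+\x_i^\top\h_i)-\psi(e_i)-\kappa_i\x_i^\top\h_i\big\}\\
&+\frac1m\sum_iK(u_i)P_i^\top\bQ_i\h_i .
\end{align*}
The first term is $o_\p(\varepsilon)$ by Lemma \ref{lem:score}, applied on the window with $a_i=K(u_i)$ and $a_i=u_iK(u_i)$. The second is $O_\p(n^{-0.31}n^{-5/16})=o_\p(\varepsilon)$ by summation by parts and Lemma \ref{lem:moment}(ii). Both bounds are uniform over the pairs.

By \eqref{eq:loc}, with probability tending to one the family includes every lattice point within $2L\varepsilon$ of $\bar\thetav(t)$, for every $t\in\TT_n$. Lemma \ref{lem:lattice} then applies to all these $t$ at once.
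\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:lin}}
\begin{proof}
Let $\pi_k(t)=K(u_k)(I_p,\,0)\bA(t)^{-1}P_k^\top\Sigma(t_k)$, which is bounded. Since $\bar\thetav-\thetav^\circ=-\bA^{-1}\bar g(\thetav^\circ)$, Theorem \ref{thm:lin} gives
\begin{equation}\label{eq:raw}
\hat\betav_b(t)=\betav(t)+\frac1m\sum_k\pi_k(t)\bq_t(u_k)+\frac1m\sum_k\pi_k(t)\bZ_k+o_\p(n^{-1/2}).
\end{equation}
The first average is $O(b^2)$. If $t$ is regular, then $\Sigma(t_k)=\Sigma(t)+O(b)$ throughout the window. As $1/m=O(b)$, it follows that $\bA(t)=\operatorname{diag}(\Sigma(t),\mu_2\Sigma(t))+O(b)$, where $\mu_2=\int u^2K$. Hence $\pi_k(t)=K(u_k)I_p+O(b)$, and the first average equals
\[
\int K(u)\bq_t(u)\,du+O(b^3)=\int K(u)\{\betav(t+bu)-\betav(t)\}\,du+O(b^3).
\]
Combining \eqref{eq:raw} for the bandwidths $b/\sqrt2$ and $b$ turns $K$ into $K^*$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $\Gamma_k=\sum_{j}\E(\bZ_k\bZ_j^\top)$. The matrices $\Gamma_k$ and $\Gamma(t)$ are uniformly bounded, and:
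\begin{itemize}
\item[(i)] if the deterministic matrices $a_k$ have bounded maximum and total variation, then $\Cov(\sum_ka_k\bZ_k)=\sum_ka_k\Gamma_ka_k^\top+O(1)$;
\item[(ii)] $\int_0^1|\Gamma_{\lceil nt\rceil}-\Gamma(t)|\,dt=O(n^{-1/7})$.
\end{itemize}
\end{lemma}

\begin{proof}
Boundedness follows from Lemma \ref{lem:moment}(iii). So does (i), because its error is at most $C\sum_{k,j}|a_j-a_k|\chi^{|j-k|}\le C\sum_{h\ge1}h\chi^h$.

For $t,t'$ in one piece, (B1), (B4) and the Cauchy--Schwarz inequality give $\|\bZ_0(t)\|_1\le C$ and $\|\bZ_0(t)-\bZ_0(t')\|_1\le C|t-t'|^{1/2}$. The centered fourth moments are bounded, so $\|\bZ_0(t)\|_4\le C$. The inequality $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ now yields
\[
\|\bZ_0(t)-\bZ_0(t')\|_2\le C|t-t'|^{1/6}.
\]
Let $t$ be farther than $2\ell/n$ from every $w_j$, and put $k=\lceil nt\rceil$. Compare $\Gamma_k$ term by term with $\Gamma(t)=\sum_j\Cov(\bZ_k(t),\bZ_j(t))$. The terms with $|j-k|>\ell$ have negligible sum, and each other term differs by $O((\ell/n)^{1/6})$. The total is $O(n^{-1/7})$. The excluded $t$ have measure $O(\ell/n)$, which proves (ii).
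\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:clt}}
\begin{proof}
Take $b=b_n$ and $\TT_n=\{t_1,\dots,t_n\}$. We sum the representation in Corollary \ref{cor:lin} over $t_1,\dots,t_j$. All bounds below are uniform in $j$.

\emph{Step 1: the bias.} The irregular points contribute $O(mb^2)=O(nb^3)$ to $\sum_{i\le j}\bB(t_i)$. The regular points form at most $r+1$ runs. Since $\betav$ is Lipschitz, a run with endpoints $t'\le t''$ contributes
\[
n\Big[\int K^*(u)\{\Lambda(t+bu)-\Lambda(t)\}\,du\Big]_{t=t'}^{t=t''}+O(1+nb^3).
\]
The integral is $O(b^3)$, because $\Lambda\in\mathcal C^3$ and $\int uK^*=\int u^2K^*=0$. Hence $\sum_{i\le j}\bB(t_i)=O(1+nb^3)=o(\sqrt n)$.

\emph{Step 2: the noise.} Replace $\Pi_k(t_i)$ by $K^*((k-i)/m)I_p$. By Lemma \ref{lem:moment}(i), this changes the $i$th term in $\mathcal L^4$ by $O(b/\sqrt m)$ if $t_i$ is regular, and by $O(1/\sqrt m)$ otherwise. The sum of all the absolute changes is therefore $O_\p(\sqrt m)=o_\p(\sqrt n)$. What remains is
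\[
\frac1m\sum_{|h|\le m}K^*(h/m)\sum_{i=1}^j\bZ_{i+h}.
\]
Each inner sum is within $2\omega_\bZ=o_\p(\sqrt n)$ of $\sum_{i\le j}\bZ_i$, which is $O_\p(\sqrt n)$. The weights $K^*(h/m)/m$ have sum $1+O(1/m)$ and bounded absolute sum.

The linear interpolation of $n^{-1}\sum_{i\le j}\betav(t_i)$ is within $O(1/n)$ of $\Lambda$. Thus, if $\mathbf T_n$ linearly interpolates $\mathbf T_n(t_j)=n^{-1/2}\sum_{i\le j}\bZ_i$, we have shown that
\[
\sup_{0\le t\le1}\big|\sqrt n\{\check\Lambda(t)-\Lambda(t)\}-\mathbf T_n(t)\big|=o_\p(1).
\]

\emph{Step 3: the limit of $\mathbf T_n$.} Lemma \ref{lem:moment}(i) gives $\E|\mathbf T_n(t)-\mathbf T_n(t')|^4\le C|t-t'|^2$, so $\mathbf T_n$ is tight by Kolmogorov's criterion. By the Cram\'er--Wold device, it remains to show that
\[
n^{-1/2}\sum_k\mathbf a(t_k)^\top\bZ_k\Rightarrow N\Big(0,\int_0^1\mathbf a^\top\Gamma\mathbf a\Big)
\]
for every step function $\mathbf a:[0,1]\to\R^p$. The variances converge by Lemma \ref{lem:cov}. Divide the indices into blocks of length $\lceil\sqrt n\rceil$ separated by gaps of length $\ell$. By Lemma \ref{lem:moment}(i) and (iii), deleting the gaps and replacing $\bZ_k$ by $\tilde\bZ_k$ changes the normalized sum by $o(1)$ in $\mathcal L^4$. The resulting $O(\sqrt n)$ normalized block sums are centered and independent, and each has fourth moment $O(1/n)$. Lyapunov's theorem finishes the proof.
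\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:boot}}
\begin{proof}
Write $c=c_n$ and take $b=c$, so that $m=nc$. Let $\TT_n=\{t_i,\,t_i\pm c:i\in\II_n\}$, and put
\[
\bS_i=\sqrt m\,\{\check\betav_c(t_i+c)+\check\betav_c(t_i-c)-2\check\betav_c(t_i)\},\qquad
\hat V_j=\frac1{\mu n}\sum_{i=i_0}^j\bS_i\bS_i^\top .
\]
Then $\Cov(\Phiv_i,\Phiv_j\mid\mathcal D_n)=\bC\hat V_{i\wedge j}\bC^\top$, and so $\Delta\le C\max_{j\in\II_n}|\hat V_j-V(t_j)|$.

\emph{Step 1: linearization.} Second differences of $\betav$ at step $c$ are $O(c^2)$. By Corollary \ref{cor:lin}, uniformly in $i$,
\[
\bS_i=\bar\bS_i+o_\p(\sqrt c),\qquad
\bar\bS_i=\E\bar\bS_i+\frac1{\sqrt m}\sum_{|h|\le2m}a_{i,h}\bZ_{i+h},\qquad |\E\bar\bS_i|^2\le Cnc^5 .
\]
The $a_{i,h}$ are deterministic and bounded. If $t_i$ and $t_i\pm c$ are regular, which excludes $O(m)$ indices, then $a_{i,h}=\tilde K(h/m)I_p+O(c)$. Lemma \ref{lem:moment}(i) gives $\|\bar\bS_i\|_4\le C$. Hence $n^{-1}\sum_i|\bar\bS_i|=O_\p(1)$, and replacing $\bS_i$ by $\bar\bS_i$ changes $\hat V_j$ by $o_\p(\sqrt c)$, uniformly in $j$.

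\emph{Step 2: fluctuations.} The matrices $Y_i=\bar\bS_i\bar\bS_i^\top$ are bounded in $\mathcal L^2$. Replacing each $\bZ_k$ by $\tilde\bZ_k$ changes them negligibly in $\mathcal L^2$, and makes $Y_i$ a function of the $\zeta_k$ with $i-2m-\ell<k\le i+2m$. They are then independent along each residue class modulo $\lceil5m\rceil$. Doob's inequality in each class gives
\[
\Big\|\max_{j\in\II_n}\Big|\frac1n\sum_{i=i_0}^j(Y_i-\E Y_i)\Big|\Big\|_2\le\frac{Cm}{n}\sqrt{\frac nm}=C\sqrt c .
\]

\emph{Step 3: the mean.} For the indices not excluded in Step 1, Lemmas \ref{lem:moment}(i) and \ref{lem:cov}(i) give
\[
\E Y_i=\Cov(\bar\bS_i)+O(nc^5)=\frac1m\sum_{|h|\le2m}\tilde K(h/m)^2\,\Gamma_{i+h}+O(c+nc^5).
\]
For the $O(m)$ excluded indices, $\E Y_i$ and the main term on the right are both bounded. By Lemma \ref{lem:cov}(ii), $n^{-1}\sum_{i=i_0}^j\Gamma_{i+h}=V(t_j)+O(c+n^{-1/7})$ uniformly over $j$ and $|h|\le2m$. Also $m^{-1}\sum_h\tilde K(h/m)^2=\mu+O(1/m)$. Therefore
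\[
\max_{j\in\II_n}\Big|\frac1{\mu n}\sum_{i=i_0}^j\E Y_i-V(t_j)\Big|=O(c+n^{-1/7}+nc^5).
\]
Since $\sqrt c\ge n^{-1/8}/C$, Steps 1--3 prove that $\Delta=O_\p(\sqrt c+nc^5)$.

\emph{Step 4: comparison of the maxima.} Condition on $\mathcal D_n$. Write $d=d_n$ and $\varepsilon=\{d\log(2+1/d)\}^{1/3}$. We may assume $d\le1/2$, since otherwise \eqref{eq:kolm} is trivial; then $d\le\varepsilon^3$. Write $\xi\approx\xi'$ if
\[
\p(\xi\le x)\le\p(\xi'\le x+C\varepsilon)+C\varepsilon\quad\text{for all }x,
\]
and the same holds with $\xi$ and $\xi'$ exchanged. Choose $\JJ\subset\II_n$ with $O(1/d)$ elements, including both ends of $\II_n$, so that the points $t_j$, $j\in\JJ$, cut $[0,1]$ into intervals of length at most $3d$. We claim that
\begin{equation}\label{eq:levy}
\max_{\II_n}|\Phiv_i|_\infty\approx\max_{\JJ}|\Phiv_i|_\infty\approx\max_{\JJ}|\bU(t_i)|_\infty\approx\max_{\II_n}|\bU(t_i)|_\infty\approx\sup_{[0,1]}|\bU|_\infty .
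\end{equation}
Over each interval, each coordinate of either process is a Gaussian martingale whose increment has variance at most $Cd+2\Delta\le Cd$. By Doob's inequality for eighth moments, the probability that some coordinate oscillates by more than $\varepsilon$ on some interval is at most $Cd^{-1}d^4\varepsilon^{-8}\le C\varepsilon$. This proves all relations in \eqref{eq:levy} but the second.

For the second we use Theorem 1 of \citet{CCK}. It states that, if $X$ and $X'$ are centered Gaussian vectors in $\R^N$ whose covariances differ entrywise by at most $\Delta$, then
\[
|\E\varphi(F_\lambda(X))-\E\varphi(F_\lambda(X'))|\le\big(\tfrac12\sup|\varphi''|+\lambda\sup|\varphi'|\big)\Delta
\]
for $\lambda>0$ and $\varphi\in\mathcal C^2(\R)$ with bounded derivatives. Here $F_\lambda(\mathbf z)=\lambda^{-1}\log\sum_ke^{\lambda z_k}$, so that $0\le F_\lambda(\mathbf z)-\max_kz_k\le\lambda^{-1}\log N$. Let $X$ and $X'$ list the $N=2s|\JJ|$ coordinates of the two processes on $\JJ$, taken with both signs. Choose $\lambda=\varepsilon^{-1}\log N$. Let $\varphi$ decrease from $1$ on $(-\infty,x+\varepsilon]$ to $0$ on $[x+2\varepsilon,\infty)$, with $|\varphi'|\le C/\varepsilon$ and $|\varphi''|\le C/\varepsilon^2$. Then
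\[
\p(\max_kX_k\le x)\le\p(\max_kX_k'\le x+2\varepsilon)+C\Delta\varepsilon^{-2}\log N,
\]
and the last term is at most $C\varepsilon$. By symmetry, \eqref{eq:levy} follows.

Finally, $\sup_{[0,1]}|\bU|_\infty$ is the largest of the $2s$ variables $\sup_t\{\pm U_k(t)\}$. Each coordinate $U_k$ is a Brownian motion under a continuous deterministic time change. By the reflection principle, $\sup_t\{\pm U_k(t)\}$ has the law of $|U_k(1)|$, and $\Var U_k(1)>0$ by (B5). A union bound gives
\[
\p\Big(x<\sup_{[0,1]}|\bU|_\infty\le x+y\Big)\le Cy,\qquad x\in\R,\ y>0 .
\]
So every variable in \eqref{eq:levy} has a distribution function uniformly within $C\varepsilon$ of that of the last one. This proves both versions of \eqref{eq:kolm}.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
Here $\psi(x)=x$ and $\kappa_i=\Sigma=\Psi=1$, so (B1)--(B5) hold, as do (A1)--(A7) of \citet{LZ}. The estimator is linear in the data, and \eqref{eq:raw} holds without remainder, with $\bq_t(u)=b^2u^2$.

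For $v\ge0$, let $\xi$ have density $K$ conditioned on $[-v,\infty)$. The intercept in the least squares regression of $\xi^2$ on $\xi$ is
\[
\alpha(v)=\E\xi^2-\E\xi\,\frac{\Cov(\xi,\xi^2)}{\Var\xi}.
\]
The function $\alpha$ is Lipschitz and equals $\mu_2$ for $v\ge1$. Passing from Riemann sums to integrals gives $\E\hat\betav_b(t)-t^2=b^2\{\alpha(t/b)+O(1/m)\}$ uniformly over $0\le t\le3/4$.

Let $0<v<1$. The conditioning halves the weight of $\{|\xi|>v\}$ relative to $\{|\xi|\le v\}$, so $\E\xi^2<\mu_2$. Moreover, $\E(\xi\mid|\xi|)=|\xi|\,I\{|\xi|>v\}$ is nonnegative and nondecreasing in $|\xi|$, so $\E\xi\ge0$ and $\Cov(\xi,\xi^2)\ge0$. Thus $\alpha(v)<\mu_2$, and $J_K=\int_0^1\{\mu_2-\alpha(v)\}\,dv>0$.

The bias of $\hat\betav_b$, aggregated up to time $1/2$, is $\mu_2b^2/2-J_Kb^3+O(1/n)$. The jackknife cancels the first term only, leaving
\[
\E\big[\sqrt n\{\check\Lambda(1/2)-\Lambda(1/2)\}\big]=(1-2^{-1/2})J_K\sqrt n\,b_n^3+O(n^{-1/2}).
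\]
The variable in brackets is Gaussian. It can converge to a centered Gaussian law only if its mean tends to zero, that is, only if $nb_n^6\to0$.
\end{proof}

\end{document}
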